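\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathrm{E}}

\title{Counting the Intervals of an Optimal Quantizer\\ for PAM Gaussian Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Receivers often quantize the channel output so as to keep as much mutual
information as possible. Consider a $K$-PAM Gaussian channel with positive gain
and a fixed, non-constant input. Yu (2015) showed that an optimal quantizer with
$N$ outputs maps at most $(N-1)\lfloor\frac{K-1}{2}\rfloor+1$ intervals to each
output, up to a set of measure zero. We give a shorter, self-contained proof.

First, one divergence inequality describes each quantization region by $N-1$
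polynomial constraints of degree at most $K-1$. Then we observe that every gap
in the region contains a local minimum of one of these polynomials, and that each
polynomial has at most $\lfloor\frac{K-1}{2}\rfloor$ local minima. The argument
covers every optimal quantizer, and extends to unequally spaced real
constellations.
\end{abstract}

\section{Introduction}

A digital receiver reduces each analog sample to one of finitely many values
before decoding. If this reduction is chosen to maximize the mutual information,
the samples sent to one value need not form an interval. Both a numerical search
and a circuit therefore need a limit on the number of pieces that can occur.

Such a limit is given by Theorem~1 of Yu's thesis \cite{yu}. The objective of
this note is to prove that theorem as simply as possible.

\subsection{Background}

The quantization problem is best understood in terms of the posterior
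distribution of the input. Nearest-centroid conditions for optimal partitions
were derived in \cite{chou}, and the existence of an optimal partition with
convex cells in posterior space was proved in \cite{burshtein}. Minimizing the
information loss is known to be a $k$-means problem for the Kullback--Leibler
divergence \cite{banerjee,lazebnik}. It is also classical that an optimal
codebook has no repeated codeword; see \cite{graf} for norms and
\cite{boutoille} for Bregman divergences.

When the input is binary, convex cells are intervals, which leads to a dynamic
programming algorithm \cite{kurkoski}. For larger alphabets, the posteriors
of a real-valued channel trace a curve that is cut by hyperplanes
\cite{monsees}. For one-bit quantizers of the Gaussian channel, the shape of the
optimal region was studied in \cite{koch} by counting zeros with Rolle's theorem.

For general $K$ and $N$, the only earlier proof of the bound known to us is in
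\cite[Section~2.1 and Appendix~A]{yu}. It obtains an optimality condition from a
first-order perturbation, and turns it into polynomial constraints by an
exponential substitution. It then defines the boundaries and the inner
boundaries of a union of intervals, proves that the number of inner boundaries is
subadditive under intersection, and finishes with a parity argument. We keep the
substitution and replace the other steps.

\subsection{Layout}

In Section~\ref{sec:main}, we define the problem, state the bound, and compare
the two proofs. In Section~\ref{sec:concl}, we conclude and raise two questions.
Appendix~\ref{app} holds the complete proof.

\subsection{Preliminaries}\label{sec:pre}

Throughout, the channel is
\[
Y=gX+W,
\]
where $g>0$ and $W$ is a standard Gaussian variable independent of $X$. The
input is $K$-PAM: it equals $x_i=x_0+id$ with probability $p_i$, where $d>0$ and
$0\le i\le K-1$. The probabilities are fixed and arbitrary, except that $X$ is
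not constant. (In \cite{yu} this is ensured by the normalization
$\mathrm{Var}(X)=1$.)

We write $D(p\|r)=\sum_i p(i)\ln\frac{p(i)}{r(i)}$. The one inequality we need
from information theory is Gibbs' inequality: for probability vectors $p$ and
$r$, we have $D(p\|r)\ge 0$, with equality only if $p=r$.

\section{Optimal Quantizer for Matched Decoding}\label{sec:main}

\subsection{Problem Definition}

A \emph{quantizer} with $N$ outputs is a Borel map
$Z:\mathbb{R}\to\{1,\dots,N\}$. We also write $Z$ for the random variable
$Z(Y)$. A quantizer is \emph{optimal} if it maximizes $I(X;Z)$ among all such
maps, or equivalently, if it minimizes $H(X|Z)$.

The \emph{region} of an output $z$ is $S(z)=\{y:Z(y)=z\}$. Changing $Z$ on a set
of Lebesgue measure zero does not change $I(X;Z)$, so optimality can determine
the shape of a region only up to such a set.

\subsection{A Bound on the Number of Intervals in a Region}

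\begin{theorem}[Yu \cite{yu}]\label{thm}
For the $K$-PAM Gaussian channel of Section~\ref{sec:pre}, let $Z$ be any optimal
quantizer with $N$ outputs. Up to a set of measure zero, each region $S(z)$ is a
union of at most
\[
(N-1)\Big\lfloor\frac{K-1}{2}\Big\rfloor+1
\]
disjoint intervals.
\end{theorem}

We prove this in Appendix~\ref{app}. The three terms of the bound can be read
off from the argument. The output $z$ has $N-1$ competitors. Each competitor
accounts for at most $\lfloor\frac{K-1}{2}\rfloor$ gaps, since this is the most
local minima that a non-constant polynomial of degree at most $K-1$ can have.
Finally, there is one more interval than there are gaps.

Setting $K=2$ recovers \cite[Corollary~2]{yu}.

\begin{corollary}
When $K=2$, each region of an optimal quantizer is an interval, up to a set of
measure zero.
\end{corollary}

\subsection{Summary}

The proof differs from that of \cite{yu} in two places.

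\begin{enumerate}
\item The intervals are counted by locating one local minimum in each gap. This
replaces the two definitions, the intersection lemma and the parity argument.
Unbounded intervals and multiple roots need no separate treatment.

\item The approximate perturbation is replaced by one exact inequality. This is
the standard $k$-means argument \cite{chou,banerjee,lazebnik,graf}, which we
prove in full. The same inequality shows that no constraint polynomial vanishes
identically. This fact is needed for a statement about every optimal quantizer,
and it is not discussed in \cite{yu}.
\end{enumerate}

\section{Conclusion and Future Work}\label{sec:concl}

Yu's bound follows from Gibbs' inequality and a count of the critical points of
a polynomial. We have not addressed the following questions.

\begin{enumerate}
\item Once the polynomials are found, the count ignores the fact that each
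codeword is the centroid of its own region. Can this fact be used to remove the
dependence on $N$?

\item For planar constellations such as 8PSK, the constraints are exponential
sums in two variables. How many connected components can a region have?
\end{enumerate}

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

\begin{proof}
Let $i$ range over the indices with $p_i>0$; there are at least two. Call a
probability vector on these indices a \emph{codeword} if all its entries are
positive. By Bayes' rule, the posterior of $X$ given $Y=y$ is the codeword
\begin{equation}\label{post}
\pi_y(i)=\frac{a_it^i}{\sum_j a_jt^j},
\qquad t=e^{gdy},\qquad a_i=p_ie^{-g^2x_i^2/2}.
\end{equation}
The map $y\mapsto\pi_y$ is continuous and one-to-one. Let $q_z=P_{X|Z=z}$, which
is a codeword whenever $P(Z=z)>0$. If $P(Z=z)=0$, let $q_z$ be any codeword.

\medskip\noindent
\emph{Step 1: $Z$ selects the nearest of $N$ distinct codewords.}
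For any quantizer $Z'$ and any codewords $r_1,\dots,r_N$,
\begin{equation}\label{id}
\E\,D(\pi_Y\|r_{Z'})=H(X|Z')-H(X|Y)+\E\,D(P_{X|Z'}\|r_{Z'}),
\end{equation}
since both sides equal the finite number $\E[-\ln r_{Z'}(X)]-H(X|Y)$. The last
term of (\ref{id}) is nonnegative, and it vanishes for $Z'=Z$ and $r=q$. Given
$r$, let $Z'(y)$ be the first $w$ that minimizes $D(\pi_y\|r_w)$. Optimality gives
$H(X|Z)\le H(X|Z')$, and hence
\begin{equation}\label{key}
\E\,D(\pi_Y\|q_Z)\le \E\min_w D(\pi_Y\|r_w)
\qquad\text{for all codewords } r_1,\dots,r_N.
\end{equation}

Take $r=q$. As $Y$ has a positive density, (\ref{key}) forces $Z(y)$ to minimize
$D(\pi_y\|q_w)$ over $w$ for almost every $y$.

If the list $q_1,\dots,q_N$ had a repetition, we could replace one copy by a
posterior $\pi_{y_0}$ that is not in the list. The minimum divergence would
increase nowhere, and would strictly decrease near $y_0$, contradicting
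(\ref{key}). So $q_1,\dots,q_N$ are distinct.

\medskip\noindent
\emph{Step 2: Each region is given by $N-1$ polynomial constraints.}
Fix $z$. For $w\ne z$, (\ref{post}) shows that
$D(\pi_y\|q_w)-D(\pi_y\|q_z)$ has the same sign as
\[
F_w(t)=\sum_i a_i\ln\frac{q_z(i)}{q_w(i)}\;t^i .
\]
This polynomial has degree at most $K-1$. It is not constant, because distinct
probability vectors $q_z$ and $q_w$ give it coefficients of both signs. So $z$
ties with another output at only finitely many $y$. By Step~1, $S(z)$ agrees up
to measure zero with $\{y:e^{gdy}\in V\}$, where
\[
V=\{t>0:\ F_w(t)\ge0\ \text{ for all } w\ne z\}.
\]
Since $y\mapsto e^{gdy}$ is a homeomorphism onto $(0,\infty)$, it remains to count
the connected components of $V$.

\medskip\noindent
\emph{Step 3: Every gap contains a local minimum.}
Let $t_1<\dots<t_m$ lie in different components of $V$. Each of the $m-1$
disjoint intervals $(t_j,t_{j+1})$ contains a point outside $V$. Some $F_w$ is
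negative at that point and nonnegative at both endpoints, so it has a local
minimum in $(t_j,t_{j+1})$.

Between two local minima of $F_w$ there is another zero of $F_w'$, and $F_w'$ has
at most $K-2$ zeros. If $F_w$ has $\ell$ local minima, then $2\ell-1\le K-2$,
that is, $\ell\le\lfloor\frac{K-1}{2}\rfloor$. Summing over the $N-1$ values of
$w$ gives
\[
m-1\le (N-1)\Big\lfloor\frac{K-1}{2}\Big\rfloor. \qedhere
\]
\end{proof}

\begin{remark}
The bound also holds for any real constellation $x_0<\dots<x_{K-1}$. Replace
$t^i$ by $e^{g(x_i-x_0)y}$, and regard $F_w$ as a function of $y$. A nonzero
combination of $k$ real exponentials with distinct exponents has at most $k-1$
real zeros: divide by one exponential, differentiate, and apply Rolle's theorem
and induction. The derivative $F_w'$ is such a combination with $k\le K-1$, since
the term $i=0$ is constant. Thus $F_w$ has finitely many zeros and $F_w'$ has at
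most $K-2$, which is all that Steps~2 and~3 use.
\end{remark}

\end{document}
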